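\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title{Platooning Through a Monotone Speed Drop: Optimal Error Bounds for Long Platoons and a Collision-Free Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platoon that meets a lower speed limit should follow the posted velocity profile and keep a constant time headway $T$. Arefizadeh, Talebpour, and Zelenko posed this task, for double-integrator vehicles, as the stabilization of a target curve, and stated that it is solvable when the Lipschitz constant of the profile is below $1/T$. This study corrects and strengthens their theorem. For Lipschitz profiles lying between two positive constants, we show that the curve can be made stable only if the profile is constant, and can be made attractive if and only if the profile flattens out at infinity. Errors inside a speed drop are therefore unavoidable. For a monotone Lipschitz drop of any steepness and a given bound on the velocity error, we determine the infimum of the peak spacing errors that platoons of every length can achieve. It is a threshold in one scalar delay equation, and no motion of $n$ vehicles starting upstream, however it is controlled, improves on it by more than $O(n^{-1/2})$. A memoryless predecessor-following feedback, independent of $n$, comes arbitrarily close to these optimal bounds when the platoon starts near an explicit upstream formation. From every initial state with positive gaps, the same feedback avoids collisions, uses bounded inputs, and brings the platoon to the target curve exponentially fast.
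\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{W}{ork} zones, curves, and speed harmonization make the desired speed on a road depend on the location. Vehicles that follow this profile have predictable travel times. Vehicles that keep a constant time headway \cite{IC} have a safety margin and carry a predictable flow. An automated platoon should do both, with errors that do not grow with the number of vehicles, in the spirit of string stability \cite{SH}.

Arefizadeh, Talebpour, and Zelenko \cite{ATZ} combined the two aims in a target curve, on which all velocity and spacing errors vanish. Their Theorem 1 concerns a switching feedback and a profile with Lipschitz constant $M<1/T$. It asserts that every trajectory approaches the curve, that no collision occurs from initial states near the curve, and that the inputs are bounded. Its proof rests on the claim that the larger error of each vehicle decays like $e^{-t}$.

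Other studies point to a conflict between the two aims. Besselink and Johansson \cite{BJ} observed that a constant headway is incompatible with a spatially varying speed. They replaced it by a constant time gap and proved disturbance string stability, using information from the lead vehicle. An impossibility result for constant spacing appears in \cite{AHTS}. More recent nonlinear controllers combine collision avoidance with forms of string stability \cite{KTP,BB,TSB}, also under input constraints \cite{TBB}. They follow a leader and do not track a profile fixed to the road. To our knowledge, it has not been determined how small the two errors of \cite{ATZ} can be kept at the same time.

The main contribution of this study is to answer this question for long platoons and monotone Lipschitz drops. The lower bound covers all motions that start upstream of the drop, including centrally planned ones in which every vehicle behaves differently. One decentralized feedback matches it to any prescribed accuracy, for initial states near a specified formation. This feedback also delivers the three conclusions of \cite{ATZ} from every state with positive gaps and with no restriction on $M$. For general Lipschitz profiles between two positive constants, we find the exact conditions under which the target curve can be made stable or attractive. They show that the theorem of \cite{ATZ} is false in the generality stated there.

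Several ingredients are borrowed. Measuring spacing by travel time comes from \cite{BJ}. Stationary profiles of given follow-the-leader models were constructed by solving delay equations backward in \cite{SS,Shen}. Our lower bound is related in spirit to the use of correctors to identify the capacity of a bottleneck \cite{GIM}. In suitable coordinates our feedback is a Bando--follow-the-leader law, a class known to avoid collisions \cite{CGK}, and its analysis uses a variable of Aw--Rascle type \cite{AKMR}.

Section \ref{sec:motivation} explains the obstruction, and Section \ref{sec:main} states the results. Sections \ref{sec:proof1} and \ref{sec:proof2} contain the proofs. Section \ref{sec:example} evaluates the bounds for the scenario of \cite{ATZ}. Sections \ref{sec:discussion} and \ref{sec:conclusion} discuss the scope of the results and the remaining questions.

\section{Motivation}
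\label{sec:motivation}
Let $x_i$ and $y_i$ be the position and velocity of vehicle $i$, with vehicle $1$ in front, and let $v_d$ be the desired velocity profile. The error terms of \cite{ATZ} are
\begin{equation}
\varepsilon_{i1}=y_i-v_d(x_i)\quad(i\ge1),\qquad
\varepsilon_{i2}=x_{i-1}-x_i-Ty_i\quad(i\ge2).
\label{errors}
\end{equation}
The combination
\[
T\varepsilon_{i1}+\varepsilon_{i2}=x_{i-1}-x_i-Tv_d(x_i)
\]
depends on positions only, so no acceleration enters its first derivative.

For example, let $T=1$\,s and let $v_d$ fall linearly from $20$\,m/s at $x=0$ to $10$\,m/s at $x=500$\,m. Take a state with zero errors, $x_2=-10$\,m, and $x_1=10$\,m. Then $T\varepsilon_{21}+\varepsilon_{22}$ has derivative $-0.2$\,m/s whatever the inputs are. The errors leave zero, and the decay asserted in \cite[Lemma 1]{ATZ} cannot hold. The proof of that lemma presupposes a solution that obeys one of the two switching equations on the switching surface, and such a solution need not exist.

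One must therefore allow errors $|\varepsilon_{i1}|\le a$ and $|\varepsilon_{i2}|\le b$ inside the drop. These tolerances act on the flow in opposite ways. Upstream, the vehicles may be neither too slow nor too far apart, which forces a minimum flow. In the drop, they may be neither too fast nor too close, and may not slow down too early, which limits the flow. A long platoon can pass only if the two bounds are compatible. We will show that this is the only obstruction.

\section{Problem Statement and Main Results}
\label{sec:main}
As in \cite{ATZ}, we consider $n\ge2$ vehicles with
\begin{equation}
\dot x_i=y_i,\qquad \dot y_i=u_i,\qquad i=1,\dots,n.
\label{system}
\end{equation}
The \emph{target curve} $\Gamma^*\subset\mathbb R^{2n}$ is the set where all errors \eqref{errors} vanish. The differences $x_{i-1}-x_i$ are the \emph{gaps}, and
\[
\Omega=\{(x,y)\in\mathbb R^{2n}:x_1>x_2>\dots>x_n\}
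\]
is the set of collision-free states.

\begin{defn}
A \emph{motion} is an $n$-tuple of $C^1$ functions $x_i:[0,\infty)\to\mathbb R$, with $y_i=\dot x_i$. It \emph{starts upstream} if $x_i(0)\le0$ for all $i$. It has \emph{tolerance} $(a,b)$ if $|\varepsilon_{i1}(t)|\le a$ and $|\varepsilon_{i2}(t)|\le b$ for all $i$ and $t\ge0$.
\end{defn}

Every trajectory of \eqref{system} with locally integrable inputs is a motion. This includes Filippov solutions of discontinuous feedbacks.

\begin{defn}
The curve $\Gamma^*$ is \emph{stable} under a feedback if for every $\sigma>0$ there is $\delta>0$ such that initial states within $\delta$ of $\Gamma^*$ generate motions that stay within $\sigma$ of $\Gamma^*$. It is \emph{attractive on $\Omega$} if all initial states in $\Omega$ generate motions whose distance to $\Gamma^*$ tends to zero.
\end{defn}

The property called global asymptotic stability in \cite[Definition 4]{ATZ} is attractivity. We leave out the states outside $\Omega$, in which a collision has already occurred.

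\begin{defn}
A \emph{speed drop} is a nonincreasing Lipschitz function $v_d$ that equals $v_0$ on $(-\infty,0]$ and $v_1$ on $[L,\infty)$, where $0<v_1<v_0$. Its Lipschitz constant $M$ is arbitrary.
\end{defn}

Fix a speed drop and $0<a<(v_0-v_1)/2$. For $a\ge(v_0-v_1)/2$, the constant speed $(v_0+v_1)/2$ already allows tolerance $(a,0)$. For $b\ge0$ put
\[
c_0=v_0-a,\qquad c_1=v_1+a,\qquad G=T+\frac b{c_0},\qquad \psi(x)=\min\{v_d(x)+a,\,c_0\}.
\]
Let $X$ be the solution of
\begin{equation}
\dot X(t)=\min\Big\{\psi(X(t)),\ \frac{X(t+G)-X(t)+b}{T}\Big\},\qquad X(t)=L+c_1t\ \text{ for }t\ge0.
\label{dde}
\end{equation}
Lemma \ref{lem:profile} shows that $X$ is an increasing diffeomorphism of $\mathbb R$. Write $\tau=X^{-1}$ and $W=\dot X\circ\tau$.

\begin{defn}
The number $b\ge0$ is \emph{admissible} if $W\ge v_d-a$ on $[0,L]$. The infimum of the admissible numbers is denoted by $B(a)$.
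\end{defn}

To test admissibility, one integrates \eqref{dde} backward over a time of at most $L/c_1$. The test does not involve $n$.

The feedback is written in the variables
\begin{equation}
z_i=\tau(x_i),\qquad q_i=\frac{y_i}{W(x_i)},\qquad h_i=z_{i-1}-z_i,\qquad \eta_i=\Big(\frac{h_i}G\Big)^{\gamma}.
\label{coords}
\end{equation}
On $\Omega$ it is given by
\begin{equation}
u_i=W(x_i)\big(\nu_i+W'(x_i)q_i^2\big),\qquad
\nu_i=\begin{cases}
R(z_1)-q_1,& i=1,\\[1mm]
\gamma\,\dfrac{\eta_i+\kappa}{h_i}\,(q_{i-1}-q_i)+\eta_i-q_i,& i\ge2.
\end{cases}
\label{feedback}
\end{equation}
Here $\kappa>0$ and $\gamma,q_*\in(0,1]$ are constants, and $R:\mathbb R\to[q_*,1]$ is a Lipschitz function equal to $q_*$ for large arguments. We set $W'=0$ where $W$ is not differentiable and use Carath\'eodory solutions. For a speed drop we take
\begin{equation}
q_*=\frac{v_1}{c_1},\qquad \gamma=\frac{\ln q_*}{\ln(Tq_*/G)},\qquad\text{so that}\quad Gq_*^{1/\gamma}=Tq_*.
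\label{gamma}
\end{equation}
Thus the platoon crosses the drop along $W$ with time gap $G$. Further on, the leader slows to $v_1$ and the time gap shrinks to $T$.

\begin{thm}
\label{thm:main}
Let $v_d$ be a speed drop and $0<a<(v_0-v_1)/2$. Then
\begin{equation}
0<B(a)\le Tc_0\,\frac{c_0-c_1}{c_0+c_1},
\label{Bbounds}
\end{equation}
and every $b>B(a)$ is admissible. For every admissible $b$ and every $\sigma>0$, one can choose $\kappa$, $R$, and $\delta>0$, all independent of $n$, so that the feedback \eqref{feedback}, \eqref{gamma} has the following properties.
\begin{enumerate}
\item (convergence) Each initial state in $\Omega$ generates a unique solution on $[0,\infty)$, whose distance to $\Gamma^*$ tends to zero exponentially.
\item (non-collision) Each such solution stays in $\Omega$. If all initial speeds and gaps lie in a fixed compact subset of $(0,\infty)$, then speeds and gaps have a positive lower bound independent of $t$ and $n$.
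\item (bounded inputs) The inputs are bounded along each such solution. Under the condition in item 2), the bound is independent of $n$.
\item (peak errors) If $x_1(0)\le0$, $|y_i(0)-c_0|\le\delta$ for $i\ge1$, and $|x_{i-1}(0)-x_i(0)-c_0G|\le\delta$ for $i\ge2$, then the solution has tolerance $(a+\sigma,b+\sigma)$.
\end{enumerate}
The threshold $B(a)$ cannot be lowered by any controller:
\begin{enumerate}
\setcounter{enumi}{4}
\item (optimality) If $b\ge0$ and some motion of $n$ vehicles starts upstream and has tolerance $(a,b)$, then
\begin{equation}
B(a)\le b+\big(T(v_0+a)+b\big)\sqrt{\frac2{n-1}}+\frac{c_0L}{c_1(n-1)}.
\label{lower}
\end{equation}
\end{enumerate}
\end{thm}

The second theorem gives the exact replacement for the hypothesis $M<1/T$ when the profile need not be monotone.

\begin{thm}
\label{thm:general}
Let $n\ge2$ and let $v_d$ be Lipschitz with $0<\inf v_d\le\sup v_d<\infty$.
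\begin{enumerate}
\item The curve $\Gamma^*$ is stable under some feedback if and only if $v_d$ is constant.
\item If even one motion approaches $\Gamma^*$, then
\begin{equation}
\lim_{x\to+\infty}\big(v_d(x+r)-v_d(x)\big)=0\quad\text{for every }r\in\mathbb R.
\label{flat}
\end{equation}
Conversely, assume \eqref{flat}. Take $W=v_d$, a primitive $\tau$ of $1/W$, $G=T$, and $\gamma=\kappa=q_*=1$ in \eqref{coords}, \eqref{feedback}. Then $\Gamma^*$ is attractive on $\Omega$, and items 2) and 3) of Theorem \ref{thm:main} hold.
\end{enumerate}
\end{thm}

\begin{rem}
The profile $v_d(x)=2+\sin(x/(2T))$ satisfies all hypotheses of \cite[Theorem 1]{ATZ} and violates \eqref{flat}. Item 1) of that theorem thus fails for it, and no other feedback can repair this.
\end{rem}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof1}
We first study equation \eqref{dde}. We then prove items 1)--4) for admissible $b$. The statements about $B(a)$ are completed after item 5).

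\begin{lem}
\label{lem:profile}
For each $b\ge0$, equation \eqref{dde} has a unique $C^1$ solution on $\mathbb R$. The function $W$ is nonincreasing and Lipschitz, satisfies $c_1\le W\le\psi$, and equals $c_1$ on $[L,\infty)$. If $b$ is admissible, then $b>0$, $W=c_0$ on $(-\infty,0]$, and
\begin{equation}
|W(x)-v_d(x)|\le a,\qquad |X(t+G)-X(t)-T\dot X(t)|\le b\qquad(x,t\in\mathbb R).
\label{wave}
\end{equation}
\end{lem}

\begin{proof}
Since $G\ge T$, the function $L+c_1t$ solves the equation for $t\ge0$. On each of the successive intervals $[-G,0]$, $[-2G,-G],\dots$, the term $X(t+G)$ is already known, and \eqref{dde} is an ordinary differential equation with a globally Lipschitz right-hand side. This gives existence and uniqueness. It also shows that $w=\dot X$ is locally Lipschitz.

Suppose that $w$ is not nonincreasing, and let $[t_0,\infty)$ be the largest half-line on which it is. Then $w(t_0)\ge c_1$, so $w>0$ on some interval $I=[t_0-\alpha,t_0]$ with $0<\alpha\le G$. On $I$, the first term of the minimum in \eqref{dde} is nonincreasing. The second has derivative $(w(t+G)-w(t))/T\le f(t)/T$, where $f(t)=(w(t_0)-w(t))_+$. Hence $\dot w\le f/T$ almost everywhere on $I$, and
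\[
f(t)\le\frac1T\int_t^{t_0}f(s)\,ds\qquad(t\in I).
\]
Gronwall's inequality gives $f=0$. Thus $\dot w\le0$ almost everywhere on $I$, contrary to the choice of $t_0$.

It follows that $c_1\le w\le\psi(X)\le c_0$, so $X$ is a diffeomorphism. Differentiating the two terms again gives $|\dot w|\le\max\{M,1/T\}\,w$. Therefore $W$ is Lipschitz with constant $\max\{M,1/T\}$.

For $b=0$ the solution is $L+c_1t$ on all of $\mathbb R$, so $0$ is not admissible. If $b$ is admissible, then $W(0)\ge c_0$, so $W=c_0$ on $(-\infty,0]$. The first inequality in \eqref{wave} follows. The expression in the second is at least $-b$ by \eqref{dde}. By monotonicity it is at most $(G-T)w(t)\le(G-T)c_0=b$.
\end{proof}

In particular, $G>T$ and $0<\gamma<1$ in \eqref{gamma} when $b$ is admissible.

\subsection{Proof of item 1)}
If $W$ is Lipschitz and $x(t)$ is $C^1$, then $\frac d{dt}W(x)=W'(x)\dot x$ almost everywhere. Indeed, $x$ is a local diffeomorphism where $\dot x\ne0$, and both sides vanish where $\dot x=0$. Consequently, the closed loop on $\Omega$ is equivalent to
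\begin{equation}
\dot z_i=q_i,\qquad \dot q_i=\nu_i.
\label{loop}
\end{equation}
The right-hand side of \eqref{loop} is locally Lipschitz where all $h_i>0$. For $i\ge2$ define $\rho_i=\eta_i\exp\big((\eta_i-q_i)/\kappa\big)$. Since $\dot\eta_i=\gamma\eta_i(q_{i-1}-q_i)/h_i$, we have
\begin{equation}
\kappa\ln\frac{\rho_i}{\eta_i}=\eta_i-q_i,\qquad \kappa\,\frac{\dot\rho_i}{\rho_i}=q_i-\eta_i.
\label{rho}
\end{equation}
By the first identity, \emph{$\eta_i$ always lies between $q_i$ and $\rho_i$}.

The next lemma is stated for general data, since it also serves for Theorem \ref{thm:general}.

\begin{lem}
\label{lem:loop}
Let $W$ be any Lipschitz function between two positive constants, $\tau'=1/W$, and $G>0$, and let $\gamma,\kappa,q_*,R$ be as in \eqref{feedback}. Every initial state in $\Omega$ generates a unique solution on $[0,\infty)$, which stays in $\Omega$. Along it, all $q_i,\rho_i,\eta_i$ lie in $[m,\Lambda]$, where
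\[
m=\min_{i,j}\{q_*,q_i(0),\rho_j(0)\},\qquad \Lambda=\max_{i,j}\{1,q_i(0),\rho_j(0)\}.
\]
Moreover, $q_i\to q_*$ and $h_i\to Gq_*^{1/\gamma}$ exponentially.
\end{lem}

\begin{proof}
\emph{(i) Bounds.} Let $P(t)=\max_{i,j}\{1,q_i(t),\rho_j(t)\}$. If $q_1=P$, then $\dot q_1\le0$ because $R\le1$. If $q_i=P$ with $i\ge2$, then $q_{i-1}\le q_i$ and $\eta_i\le q_i$, so $\dot q_i\le0$. If $\rho_i=P$, then $q_i\le\eta_i$, so $\dot\rho_i\le0$. The right derivative of $P$ is thus nonpositive, and $P\le\Lambda$. The lower bound is symmetric and does not require $m>0$.

By \eqref{rho}, both $\ln(\rho_i/\eta_i)$ and the derivative of $\ln\rho_i$ are bounded. Hence $h_i$ stays in a compact subset of $(0,\infty)$ on bounded time intervals. The solution is therefore global and stays in $\Omega$.

\emph{(ii) Convergence.} From $\dot q_1\ge q_*-q_1$ we get $z_1\to\infty$. Eventually $\dot q_1=q_*-q_1$, so $q_1\to q_*$.

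Assume that $q_j\to q_*$ for all $j<i$. For large $t$ these $q_j$ exceed $q_*/2$, and then $q_i\le0$ implies $\dot q_i\ge\gamma\kappa q_*/(2G\Lambda^{1/\gamma})$. So at some time $q_1,\dots,q_i$ are all positive. Step (i), applied to the first $i$ vehicles from that time on, bounds $q_i,\rho_i,\eta_i$ below by a positive constant.

We use the fluctuation lemma \cite{HHG}: a bounded differentiable function on a half-line approaches its upper limit along a sequence of times, tending to infinity, on which its derivative tends to zero. Let $\bar q$ and $\bar\rho$ be the upper limits of $q_i$ and $\rho_i$. Along such a sequence for $\rho_i$, \eqref{rho} gives $q_i-\eta_i\to0$ and then $q_i\to\bar\rho$. Hence $\bar\rho\le\bar q$ and $\limsup\eta_i\le\bar q$. Now take such a sequence for $q_i$. The coefficient of $q_{i-1}-q_i$ in $\nu_i$ has a positive lower bound, so $\bar q>q_*$ would keep $\dot q_i$ below a negative constant along a tail of this sequence. Thus $\bar\rho\le\bar q\le q_*$. The same argument for lower limits gives $q_i,\rho_i,\eta_i\to q_*$, which completes the induction.

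\emph{(iii) Rate.} For large $t$, the vector $(q_1,h_2,q_2,\dots,h_n,q_n)$ solves a smooth autonomous system and converges to its equilibrium. The Jacobian there is block triangular. Its diagonal blocks are $-1$ and matrices $\left(\begin{smallmatrix}0&-1\\ \alpha_1&-\alpha_2\end{smallmatrix}\right)$ with $\alpha_1,\alpha_2>0$. It is Hurwitz, so the convergence is exponential.
\end{proof}

For a speed drop, all vehicles eventually lie in $[L,\infty)$, where $W=c_1$. By Lemma \ref{lem:loop} and \eqref{gamma},
\[
y_i=c_1q_i\to v_1,\qquad x_{i-1}-x_i=c_1h_i\to Tv_1
\]
exponentially. The point of $\Gamma^*$ with the same $x_n\ge L$ has speeds $v_1$ and gaps $Tv_1$. This proves item 1), for every choice of $\kappa$ and $R$.

\subsection{Proof of items 2) and 3)}
Lemma \ref{lem:loop} shows that $\Omega$ is invariant. Along each solution, $q_i$ is bounded and $h_i$ is continuous and positive with a positive limit. Since $W$ and $W'$ are bounded, so is $u_i$.

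Next, $y_i=W(x_i)q_i$, and the ratio $(x_{i-1}-x_i)/h_i$ lies between $\inf W$ and $\sup W$. If the initial speeds and gaps lie in a fixed compact subset of $(0,\infty)$, then $[m,\Lambda]$ lies in a compact subset of $(0,\infty)$ that does not depend on $n$. We obtain
\[
y_i\ge m\inf W,\qquad x_{i-1}-x_i\ge Gm^{1/\gamma}\inf W,\qquad
|\nu_i|\le\Big(1+\frac{\gamma(\Lambda+\kappa)}{Gm^{1/\gamma}}\Big)(\Lambda-m).
\]
Together with \eqref{feedback}, these give the bounds independent of $n$.

\subsection{Proof of item 4)}
The difficulty is that the final slowdown of the leader could travel back along a long platoon and reach the drop. We exclude this with a barrier fixed to the road.

Put $K=\ln(2/q_*)$. Since $\gamma<1$, we can choose $\kappa,\mu>0$ with
\begin{equation}
c_1T\kappa K\le\frac\sigma2,\qquad
\gamma\Big(1+\frac{\kappa(1+K)}{q_*}\Big)\exp\big(\mu\,2^{1/\gamma}G\big)<1.
\label{choice}
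\end{equation}
Let $0<\theta<\min\{1-q_*,1/2\}$, to be fixed below, and put $Z=\mu^{-1}\ln(1/\theta)$. Let $R$ equal $1$ on $(-\infty,Z]$, equal $q_*$ on $[Z+1,\infty)$, and be affine in between.

Recall that $W=c_0$ on $(-\infty,0]$. By continuity there is $\delta\in(0,c_0G)$, independent of $n$, such that the initial states of item 4) have all $q_i(0),\rho_i(0)\in[1-\theta,1+\theta]$. Lemma \ref{lem:loop} and \eqref{rho} then give, for all $t\ge0$,
\begin{equation}
q_i,\rho_i,\eta_i\in[q_*,1+\theta],\qquad |\eta_i-q_i|\le\kappa K,\qquad h_i\le2^{1/\gamma}G.
\label{box}
\end{equation}

\begin{lem}
\label{lem:barrier}
Let $\varphi(z)=1-\theta-e^{\mu(z-Z)}$. Along these solutions, $q_i>\varphi(z_i)$ for $i\ge1$ and $\rho_i>\varphi(z_i)$ for $i\ge2$.
\end{lem}

\begin{proof}
The inequalities hold at $t=0$. Suppose that there is a first time at which one of them, for vehicle $i$, becomes an equality. Put $E=e^{\mu(z_i-Z)}$. At that time the variable concerned has derivative at most $\frac d{dt}\varphi(z_i)=-\mu Eq_i<0$. Also $\varphi(z_i)\ge q_*>0$, so $z_i<Z$.

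If the variable is $q_1$, then $\dot q_1=1-q_1>0$. If it is $\rho_i$, then $\rho_i\le\eta_i\le q_i$ and $\dot\rho_i\ge0$. Both cases are impossible. If it is $q_i$ with $i\ge2$, then $\eta_i\ge q_i$ and
\[
q_{i-1}-q_i\ge\varphi(z_i+h_i)-\varphi(z_i)=-E(e^{\mu h_i}-1)\ge-\mu Eh_ie^{\mu h_i}.
\]
By \eqref{choice} and \eqref{box},
\[
\dot q_i\ge-\gamma(\eta_i+\kappa)\,\mu Ee^{\mu h_i}>-\mu Eq_i,
\]
which is again impossible.
\end{proof}

Suppose first that $x_i\le L$, that is, $z_i\le0$. Then $q_i$ and $\eta_i$ lie in $[1-2\theta,1+\theta]$ by Lemma \ref{lem:barrier}. We have $y_i=\dot X(z_i)q_i$ and $x_{i-1}=X(z_i+G\eta_i^{1/\gamma})$. Hence \eqref{wave} yields
\[
|\varepsilon_{i1}|\le a+2c_0\theta,\qquad
|\varepsilon_{i2}|\le b+c_0G\,|\eta_i^{1/\gamma}-1|+2Tc_0\theta.
\]

Suppose next that $x_i\ge L$. Then $y_i=c_1q_i$, so $0\le\varepsilon_{i1}\le a+c_1\theta$. Moreover,
\[
\varepsilon_{i2}=c_1F(\eta_i)+c_1T(\eta_i-q_i),\qquad F(\eta)=\eta\,(G\eta^{1/\gamma-1}-T).
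\]
The function $F$ vanishes at $q_*$ and increases on $[q_*,\infty)$. Therefore $|\varepsilon_{i2}|\le c_1F(1+\theta)+\sigma/2$, where $c_1F(1)=bc_1/c_0<b$.

None of these bounds depends on $i$, $n$, or $t$. A sufficiently small $\theta$ gives item 4).

\subsection{Proof of item 5)}
Fix a motion of $n$ vehicles that starts upstream and has tolerance $(a,b)$. We do not assume that $b$ is admissible or that the vehicles keep their order. Since $y_i\ge c_0$ whenever $x_i\le0$, vehicle $i$ is at the origin at exactly one time $t_i\ge0$. Two lemmas bound $t_n-t_1$ from above and from below.

\begin{lem}
\label{lem:demand}
With $G=T+b/c_0$ and $D=T(v_0+a)+b$,
\[
t_n-t_1\le(n-1)G+\frac D{c_0}\sqrt{2(n-1)}.
\]
\end{lem}

\begin{proof}
While $x_i\le0$, we have $c_0\le y_i\le v_0+a$ and hence
\[
x_{i-1}-x_i\le Ty_i+b\le\min\{Gy_i,D\}.
\]
For $\ell>0$ put $\xi_i=\min\{0,\max\{-\ell,x_i\}\}$ and $I_i=-\int_0^\infty\xi_i\,dt$. Whenever $\xi_{i-1}>\xi_i$, we have $x_i<0$ and $x_{i-1}>-\ell$. At such times $-\ell-D<x_i<0$ and $\xi_{i-1}-\xi_i\le x_{i-1}-x_i\le G\dot x_i$. Integration gives
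\[
I_i-I_{i-1}\le G(\ell+D).
\]
Clearly $I_1\le\ell t_1$. Since $x_n(t)\le-c_0(t_n-t)$ for $t\le t_n$, we also have $I_n\ge\ell t_n-\ell^2/(2c_0)$. Summing over $i$, we find
\[
t_n-t_1\le(n-1)G\Big(1+\frac D\ell\Big)+\frac\ell{2c_0}.
\]
Take $\ell=D\sqrt{2(n-1)}$ and use $G\le D/c_0$.
\end{proof}

\begin{lem}
\label{lem:supply}
If $b'\ge b$ is not admissible and $G'=T+b'/c_0$, then
\[
t_n-t_1\ge(n-1)G'-\frac L{c_1}.
\]
\end{lem}

\begin{proof}
In this proof $X,\tau,W$ correspond to $b'$. Choose $\bar x\in[0,L]$ with $W(\bar x)<v_d(\bar x)-a$. By monotonicity $W<c_0$ on $[\bar x,\infty)$, so \eqref{dde} becomes
\begin{equation}
W(x)=\min\Big\{v_d(x)+a,\ \frac{X(\tau(x)+G')-x+b'}T\Big\}\qquad(x\ge\bar x).
\label{uncapped}
\end{equation}
Every speed on $(-\infty,\bar x]$ is at least $v_d(\bar x)-a>c_1$. Thus vehicle $i$ reaches $\bar x$ at a unique time $s_i\in[t_i,t_i+\bar x/c_1]$ and stays beyond $\bar x$ afterwards. Define its delay relative to $X$ by
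\[
p_i(t)=t-\tau(x_i(t))\quad(t\ge s_i),\qquad \pi_i=\inf_{t\ge s_i}p_i(t).
\]
Then $\dot p_i=1-y_i/W(x_i)$. We have $p_1(t)\ge t\ge s_1$ when $x_1\le L$, and $\dot p_1\ge0$ when $x_1\ge L$. Hence $\pi_1\ge s_1\ge t_1$.

We claim that $\pi_i\ge\pi_{i-1}+G'$ for $i\ge2$. Consider a time $t\ge s_i$ with $p_i(t)\le\pi_{i-1}+G'$. If $t\ge s_{i-1}$, then
\[
\tau(x_{i-1}(t))\le t-\pi_{i-1}\le\tau(x_i(t))+G'.
\]
If $t<s_{i-1}$, then $x_{i-1}(t)<\bar x\le x_i(t)$. In both cases $x_{i-1}\le X(\tau(x_i)+G')$ at time $t$. The tolerance and \eqref{uncapped} now give
\[
y_i\le\min\Big\{v_d(x_i)+a,\ \frac{x_{i-1}-x_i+b}T\Big\}\le W(x_i).
\]
This inequality fails at $t=s_i$, where $y_i\ge v_d(\bar x)-a>W(\bar x)$. So $p_i$ starts above the level $\pi_{i-1}+G'$, and $\dot p_i\ge0$ whenever $p_i$ is at or below this level. It cannot fall below the level, which proves the claim.

Finally, $\pi_n\le s_n-\tau(\bar x)\le t_n+\bar x/c_1+(L-\bar x)/c_1$. Together with $\pi_n\ge t_1+(n-1)G'$, this proves the lemma.
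\end{proof}

Since $b'-b=c_0(G'-G)$, the two lemmas show that every $b'$ larger than the right-hand side of \eqref{lower} is admissible. This proves item 5). Letting $n\to\infty$, we also obtain the following fact.
\begin{quote}
$(*)$ If for every $n$ some motion starts upstream and has tolerance $(a,b)$, then every $b'>b$ is admissible.
\end{quote}

\subsection{Proof of the statements about $B(a)$}
If $b$ is admissible, then by \eqref{wave} the motion
\begin{equation}
x_i(t)=X\big(t+\tau(0)-(i-1)G\big),\qquad i=1,\dots,n,
\label{train}
\end{equation}
starts upstream and has tolerance $(a,b)$. By $(*)$, every number above $B(a)$ is admissible.

If $b$ equals the right-hand side of \eqref{Bbounds}, then $X(t+G)-X(t)+b\ge c_1G+b=Tc_0$. So $W=\psi$, and $b$ is admissible. This is the upper bound in \eqref{Bbounds}.

Positivity will follow from explicit two-sided estimates. For $b>0$ let $\lambda$ be the unique positive root of $1-e^{-\lambda G}=\lambda T$. Let $H(w)=w-c_0\ln(w+c_0)$, which increases for $w>0$, and put
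\[
\Xi=\sup\big\{H(v_d(x)-a)-H(v_d(x')+a)-\lambda(x'-x)\ :\ x\le x',\ v_d(x)-v_d(x')\ge2a\big\}.
\]

\begin{lem}
\label{lem:explicit}
If $\Xi>\lambda c_0G$, then $B(a)\ge b$. If $\Xi\le0$, then $B(a)\le b$.
\end{lem}

\begin{proof}
For the first assertion it suffices to show that $\Xi\le\lambda c_0G$ when $b$ is admissible. Put $w=\dot X$ and $\omega=w+c_0$. By \eqref{dde}, $T\omega(t)\le\int_t^{t+G}\omega$. For fixed $s'$, the function $\bar\omega(t)=\omega(s')e^{\lambda(s'+G-t)}$ satisfies this relation with equality, and $\omega\le\bar\omega$ on $[s',s'+G]$. Hence
\[
T(\omega-\bar\omega)_+(t)\le\int_t^{s'}(\omega-\bar\omega)_+\qquad(t\le s'),
\]
and Gronwall's inequality gives $\omega\le\bar\omega$ on $(-\infty,s']$.

Let $x\le x'$, $s=\tau(x)$, $r'=\tau(x')-s$, and $g(r)=\omega(s)e^{-\lambda r}-c_0$. The last bound, with $s'=s+r$, says that $w(s+r)\ge g(r+G)$ for $r\ge0$. So there is $r_1\in[0,r'+G]$ with $g(r_1)=W(x')$. Since $g(0)=W(x)\le c_0$ and $(H\circ g)'=-\lambda g$,
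\[
H(W(x))-H(W(x'))=\lambda\int_0^{r_1}g\le\lambda\Big(c_0G+\int_0^{r'}w(s+r)\,dr\Big)=\lambda(c_0G+x'-x).
\]
As $|W-v_d|\le a$, this gives $\Xi\le\lambda c_0G$.

Now assume $\Xi\le0$ and define $U:\mathbb R\to[c_1,c_0]$ by
\[
H(U(x))=\inf_{r\ge0}\big\{H(\psi(x+r))+\lambda r\big\}.
\]
Then $U$ is nonincreasing and Lipschitz, $U\le\psi$, and $(H\circ U)'\ge-\lambda$. Also $U\ge v_d-a$, because $\psi(x+r)<v_d(x)-a$ forces $\psi(x+r)=v_d(x+r)+a$, and then $\Xi\le0$ applies.

Let $\dot Y=U(Y)$ and $Y(0)=0$. Almost everywhere, $\frac d{dt}\ln(\dot Y+c_0)=(H\circ U)'(Y)\ge-\lambda$. Hence $\int_t^{t+G}(\dot Y+c_0)\ge T(\dot Y(t)+c_0)$, that is,
\[
Y(t+G)-Y(t)-T\dot Y(t)\ge-b.
\]
The left-hand side is at most $b$, as in Lemma \ref{lem:profile}. The motions $x_i(t)=Y(t-(i-1)G)$ therefore have tolerance $(a,b)$, and $(*)$ gives $B(a)\le b$.
\end{proof}

As $b\to0$ we have $\lambda\to0$, while $\Xi\ge H(c_0)-H(c_1)-\lambda L$. Thus $\Xi>\lambda c_0G$ for small $b>0$, and $B(a)>0$. The proof of Theorem \ref{thm:main} is complete. \hfill$\blacksquare$

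\begin{rem}
The motion \eqref{train} carries the flow $1/G=c_0/(Tc_0+b)$ at every location, slightly below the nominal flow $1/T$. Lemmas \ref{lem:demand} and \ref{lem:supply} are the two flow bounds described in Section \ref{sec:motivation}.
\end{rem}

\section{Proof of Theorem \ref{thm:general}}
\label{sec:proof2}
Let $\mathcal E$ be the largest absolute value of the errors \eqref{errors}. It is a Lipschitz function of the state and vanishes on $\Gamma^*$. Conversely, compare a state with the point $(x^*,y^*)\in\Gamma^*$ that has $x_n^*=x_n$. Then
\[
|x_{i-1}-x_{i-1}^*|\le(1+TM)|x_i-x_i^*|+(1+T)\mathcal E,\qquad |y_i-y_i^*|\le M|x_i-x_i^*|+\mathcal E.
\]
So for fixed $n$, the function $\mathcal E$ and the distance to $\Gamma^*$ are bounded by constant multiples of each other. This is the argument of \cite[Lemmas 2 and 3]{ATZ}. Starting it from the last vehicle removes the condition $MT<1$.

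\begin{lem}
\label{lem:rigid}
Let $v$ be Lipschitz with $0<\inf v\le\sup v<\infty$. If two solutions $X_1,X_2$ of $\dot x=v(x)$ satisfy $X_1-X_2=T\dot X_2$ on $\mathbb R$, then $v$ is constant.
\end{lem}

\begin{proof}
The solution $X_2$ maps $\mathbb R$ onto $\mathbb R$, so $X_1(t)=X_2(t+G)$ for some $G>0$. Hence $w=\dot X_2$ satisfies $Tw(t)=\int_0^Gw(t+s)\,ds$. Taking suprema gives $T\le G$, and taking infima gives $T\ge G$. Thus $w(t)$ is the mean of $w$ over $[t,t+T]$.

That such a bounded function is constant is a case of the Choquet--Deny theorem \cite{CD}. We give a direct argument. The function $J(t)=\int_0^T(T-s)w(t+s)\,ds$ has derivative $\int_0^Tw(t+s)\,ds-Tw(t)=0$. With $S=\sup w$,
\[
0\le\frac{T^2}2S-J\le T\int_0^T\big(S-w(t+s)\big)\,ds=T^2\big(S-w(t)\big)
\]
for all $t$. So $J=\frac{T^2}2\sup w$, and in the same way $J=\frac{T^2}2\inf w$. Hence $w$ and $v$ are constant.
\end{proof}

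\subsection{Proof of item 1)}
If $\Gamma^*$ is stable, every state on it generates a motion that stays on it. The coordinate $x_2$ takes all real values on $\Gamma^*$, because $x\mapsto x+Tv_d(x)$ is onto. Start from $x_2=-k$, for $k=1,2,\dots$, and shift time so that $x_2(0)=0$. The resulting pairs $(x_1,x_2)$ solve $\dot x=v_d(x)$ with the same values at $t=0$, and their time intervals exhaust $\mathbb R$. Lemma \ref{lem:rigid} shows that $v_d$ is constant.

If $v_d$ is constant, use the feedback of item 2). Near $\Gamma^*$ all $q_i(0)$ and $\rho_i(0)$ are close to $1$. By Lemma \ref{lem:loop}, all $q_i$ and $\eta_i$ stay as close to $1$, so $\mathcal E$ stays small.

\subsection{Proof of item 2)}
Suppose that $\mathcal E\to0$ along a motion. Then speeds and gaps are bounded and $x_2\to+\infty$. Given $\zeta_k\to+\infty$, choose times $t_k\to\infty$ with $x_2(t_k)=\zeta_k$ for large $k$. By the Arzel\`a--Ascoli theorem, along a subsequence,
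\[
v_d(\zeta_k+\cdot)\to v,\qquad x_j(t_k+\cdot)-\zeta_k\to X_j\quad(j=1,2)
\]
locally uniformly on $\mathbb R$. The integrated form of $\dot x_j=v_d(x_j)+\varepsilon_{j1}$ gives $\dot X_j=v(X_j)$, and $\mathcal E\to0$ gives $X_1-X_2=Tv(X_2)$. By Lemma \ref{lem:rigid}, $v$ is constant. Since the sequence $\zeta_k$ was arbitrary, \eqref{flat} follows.

Conversely, assume \eqref{flat}. The limit is uniform for bounded $r$, because $v_d$ is Lipschitz. Under the stated feedback, Lemma \ref{lem:loop} gives $q_i\to1$ and $h_i\to T$. Thus $x_i\to+\infty$ and $\varepsilon_{i1}\to0$. By the mean value theorem, $x_{i-1}-x_i=h_iv_d(\tilde x_i)$ for some $\tilde x_i\in[x_i,x_{i-1}]$. The gaps are bounded, so \eqref{flat} yields $\varepsilon_{i2}\to0$. The proof of items 2) and 3) of Theorem \ref{thm:main} used only Lemma \ref{lem:loop} and applies unchanged. \hfill$\blacksquare$

\section{A Worked Example}
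\label{sec:example}
We return to the linear drop of Section \ref{sec:motivation}, whose speeds, length, and headway are those simulated in \cite{ATZ}. In meters and seconds, $v_0=20$, $v_1=10$, $L=500$, $M=0.02$, and $T=1$. The figures below come from closed-form expressions and involve no simulation.

With $k=\lambda/M$, the quantity in Lemma \ref{lem:explicit} is
\[
\Xi=\max_{c_1\le A'\le A\le c_0}\int_{A'}^{A}\Big(\frac w{w+c_0}-k\Big)dw-2ak,
\]
which decreases in $k$. For $0.4\le k\le0.5$ and $a\le1$, the maximum is attained at $A=c_0$ and $A'=kc_0/(1-k)$. Then
\[
\Xi=c_0\big(1-2k-\ln(2-2k)\big)-2ak.
\]
Take $a=b$, which corresponds to the maximum error $\mathcal E$ used in \cite{ATZ}. Then $c_0G=20$, and $u=\lambda G$ solves $(1-e^{-u})/u=1-b/20$. The left-hand side decreases in $u$ and lies between $1-u/2$ and $1-u/2+u^2/6$.
\begin{itemize}
\item For $b=0.092$, this gives $k\ge0.457$ and $\Xi\le0.074-0.084<0$.
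\item For $b=0.083$, it gives $k\le0.415$ and $\Xi>0.18>0.166\ge\lambda c_0G$.
\end{itemize}
So the infimum of the bounds on $\mathcal E$ that platoons of all lengths can keep lies between $0.083$ and $0.092$.

For comparison, consider exact tracking of $v_d$ with a constant time gap $G$, as in \cite{BJ}. The spacing error is $20(G-1)$ far upstream and $20\big((1-e^{-MG})/M-1\big)$ at $x=0$. This gives an error of about $0.199$\,m for $G=T$, and about $0.100$\,m when $G$ balances the two values. At the other extreme, keeping the headway exact in platoons of all lengths requires a velocity tolerance of $5$\,m/s, because $B(a)>0$ for all $a<5$. A spacing allowance below $10$\,cm thus reduces the required velocity tolerance from $5$\,m/s to below $0.1$\,m/s.

\section{Discussion}
\label{sec:discussion}
For speed drops, Theorem \ref{thm:main} keeps the three conclusions of \cite{ATZ} on the collision-free state space and removes the restriction on the slope. It extends collision avoidance from a neighborhood of the target curve to all of $\Omega$. It also replaces the unattainable decay of the errors by a bound that is optimal for long platoons. The information pattern is that of \cite{ATZ}: each vehicle uses its own state, the current state of its predecessor, and a map of the road. By item 5), further communication or central planning gains nothing in peak error as $n\to\infty$.

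The results have limits. The peak bound of item 4) requires the platoon to start near the stated formation, and $\delta$ depends on $\sigma$. The lower bound \eqref{lower} is informative only for large $n$, and short platoons may do better than $B(a)$. The constant in the exponential convergence may depend on $n$ and on the initial state. As in \cite{ATZ}, vehicles are points without actuator lag, and the input bound is not prescribed in advance. Some dependence of that bound on the initial state is necessary, since $\Omega$ contains states with small gaps and large closing speeds.

\section{Conclusion}
\label{sec:conclusion}
A platoon cannot follow a speed drop exactly while keeping an exact time headway. For monotone Lipschitz drops, one scalar delay equation determines the best compromise available to arbitrarily long platoons. A memoryless decentralized feedback realizes this compromise to any accuracy from a suitable entry formation. From every collision-free state, it converges safely to the target curve. The exact optimum for a fixed number of vehicles, for non-monotone profiles, and under prescribed acceleration limits is not settled here.

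\begin{thebibliography}{99}
\bibitem{IC} P. A. Ioannou and C.-C. Chien, ``Autonomous intelligent cruise control,'' \emph{IEEE Trans. Veh. Technol.}, vol. 42, no. 4, pp. 657--672, 1993.
\bibitem{SH} D. Swaroop and J. K. Hedrick, ``String stability of interconnected systems,'' \emph{IEEE Trans. Autom. Control}, vol. 41, no. 3, pp. 349--357, 1996.
\bibitem{ATZ} S. Arefizadeh, A. Talebpour, and I. Zelenko, ``Platooning in the presence of a speed drop: A generalized control model,'' arXiv:1709.10083, 2017.
\bibitem{BJ} B. Besselink and K. H. Johansson, ``String stability and a delay-based spacing policy for vehicle platoons subject to disturbances,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 9, pp. 4376--4391, 2017.
\bibitem{AHTS} S. Arefizadeh, A. Hasanzadezonuzy, A. Talebpour, and S. Shakkottai, ``Assessing strong string stability of constant spacing policy under speed limit fluctuations,'' arXiv:1802.00122, 2018.
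\bibitem{KTP} I. Karafyllis, D. Theodosis, and M. Papageorgiou, ``Nonlinear adaptive cruise control of vehicular platoons,'' arXiv:2007.07054, 2020.
\bibitem{BB} T. Berger and B. Besselink, ``String stability and guaranteed safety via funnel cruise control for vehicle platoons,'' arXiv:2405.07262, 2024.
\bibitem{TSB} D. Theodosis, A. Samii, and N. Bekiaris-Liberis, ``A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees,'' arXiv:2607.24228, 2026.
\bibitem{TBB} P. S. Trakas, C. P. Bechlioulis, and T. Berger, ``Safe platooning under input constraints with link-wise velocity string stability,'' arXiv:2610.39964, 2026.
\bibitem{SS} W. Shen and K. Shikh-Khalil, ``Traveling waves for a microscopic model of traffic flow,'' arXiv:1709.08892, 2017.
\bibitem{Shen} W. Shen, ``Traveling wave profiles for a follow-the-leader model for traffic flow with rough road condition,'' arXiv:1711.01819, 2017.
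\bibitem{GIM} G. Galise, C. Imbert, and R. Monneau, ``A junction condition by specified homogenization and application to traffic lights,'' arXiv:1406.5283, 2014.
\bibitem{CGK} F. Cao, X. Gong, and A. Keimer, ``Analysis of the long-term behavior of the `Bando--follow-the-leader' car-following model,'' arXiv:2603.00300, 2026.
\bibitem{AKMR} A. Aw, A. Klar, T. Materne, and M. Rascle, ``Derivation of continuum traffic flow models from microscopic follow-the-leader models,'' \emph{SIAM J. Appl. Math.}, vol. 63, no. 1, pp. 259--278, 2002.
\bibitem{HHG} W. M. Hirsch, H. Hanisch, and J.-P. Gabriel, ``Differential equation models of some parasitic infections: Methods for the study of asymptotic behavior,'' \emph{Comm. Pure Appl. Math.}, vol. 38, pp. 733--753, 1985.
\bibitem{CD} G. Choquet and J. Deny, ``Sur l'\'equation de convolution $\mu=\mu*\sigma$,'' \emph{C. R. Acad. Sci. Paris}, vol. 250, pp. 799--801, 1960.
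\end{thebibliography}

\end{document}
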